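# THE EXACT PRECISION THRESHOLD FOR BUNDLE METHODS WITH APPROXIMATE DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the minimization of a convex function on $\mathbb R^n$ whose oracle returns affine minorants that are accurate at the query point up to a known error $\varepsilon$. The available guarantees for bundle methods stop at accuracy $\varepsilon$. We show that the true limit is $n\varepsilon/(n+1)$. Given a cube and $\theta\in(0,1]$, a new bundle method finds a point that is optimal over the cube within $(n+\theta)\varepsilon/(n+1)$. Its number of oracle calls is polynomial in $n$, $1/\theta$ and the logarithm of the scale of the problem. No method can guarantee an error below $n\varepsilon/(n+1)$. Consequently, for functions bounded below, the usual optimality condition of bundle methods with tolerance $\Delta$ can be met in finitely many steps if $\varepsilon<(1+1/n)\Delta$, and the factor $1+1/n$ cannot be increased. For a Lipschitz sum with one oracle per term, each term contributes according to its own dimension. In particular, for sums of functions of single linear forms, the error bound is halved for every $n$.

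**Key words.** Nonsmooth optimization, convex optimization, bundle methods, inexact oracle, stability analysis, Löwner ellipsoid.

**AMS subject classifications.** 90C25, 90C60, 52A41.

## 1 Introduction

The subject of this paper is the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and known only through an *$\varepsilon$-oracle*, $\varepsilon>0$. Called at a point $z$, the oracle returns $t\in\mathbb R$ and $g\in\mathbb R^n$ such that

$$t\ge f(z)-\varepsilon,\qquad f(y)\ge t+\langle g,y-z\rangle\quad\forall\,y\in\mathbb R^n.\tag{2}$$

The answers are otherwise arbitrary. Such oracles arise in Lagrangian relaxation, where $f(x)=\max\{q(\pi)+\langle x,H(\pi)\rangle\mid\pi\in P\}$. Any $\varepsilon$-maximizer $\pi$ at $z$ gives (2) with $t=q(\pi)+\langle z,H(\pi)\rangle$ and $g=H(\pi)$.

Fix a proximal parameter $\gamma>0$ and a tolerance $\Delta>0$. In bundle methods, $x$ is regarded as an approximate solution if there exist $d$ and $\alpha\ge0$ with

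$$d\in\partial_\alpha f(x),\qquad \frac1{2\gamma}\|d\|^2+\alpha\le\Delta.\tag{3}$$

The case $d=0$ is the stronger statement $f(x)-\inf f\le\Delta$. Solodov [17] raised the following question:

*How large may the oracle error be if a point satisfying (3) is to be found in finitely many steps?*

Let $\tilde\varepsilon_j$ be the known error bound of the $j$-th call. Theorem 3 of [17] shows that, when $\inf f$ is finite, a proximal bundle method terminates provided the errors in its bundle are asymptotically below $\frac{1-\sigma}{2(2-\sigma)}\Delta$. Here $\sigma\in(0,1)$ is the descent parameter, so this bound is less than $\Delta/4$. Earlier, Kiwiel [9] had treated vanishing errors, and Hintermüller [5] exact values with inexact subgradients.

Kiwiel [10] later showed that a proximal bundle method which enlarges its stepsize upon detecting noise is asymptotically $\varepsilon$-optimal, even when $\varepsilon$ is unknown. De Oliveira, Sagastizábal and Lemaréchal [15] gave a unified theory of such methods. This raises the admissible error to $\varepsilon<\Delta$, which is the best result we know for the oracle (2). Other models of inexactness are studied in [1, 2, 7, 16].

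One might expect $\varepsilon<\Delta$ to be necessary, since no value of $f$ need ever be known to better than $\varepsilon$. It is not. We prove that the exact condition, apart from the case of equality, is

$$\limsup_j\tilde\varepsilon_j<\Big(1+\frac1n\Big)\Delta.\tag{4}$$

Our results are as follows.

- On a given cube, Algorithm 2.1 reaches accuracy $(n+\theta)\varepsilon/(n+1)$ with polynomially many oracle calls (Theorem 4).
- If $\inf f$ is finite and (4) holds, a point satisfying (3) is found in finitely many steps. If the solution set is nonempty and bounded, this can be done with $d=0$ (Theorem 5).
- If $f$ is a sum of functions of $n_\ell$ linear forms each, with separate $\varepsilon_\ell$-oracles and a known Lipschitz constant, then any accuracy above $\sum_\ell n_\ell\varepsilon_\ell/(n_\ell+1)$ is attainable on a cube (Theorem 6).
- These constants cannot be improved by any method. Moreover, a deterministic method that is not told $\varepsilon$ cannot improve on the constant $1$ of [10] (Proposition 7).

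For a single oracle in high dimension, the gain over [10] is small, and the point is that the answer is exact. For decomposable problems the gain does not fade with $n$. For instance, each term in the Lagrangian dual of a separable network flow problem depends on one difference of node potentials, and the error bound is then halved. We count oracle calls only, and assume that the auxiliary convex problems are solved exactly. We do not claim that the number of calls is optimal.

The constant $n/(n+1)$ reflects the Minkowski–Radon theorem, by which every convex body has a point about which its asymmetry is at most $n$ (see [4]). Our master problem is a variant of the one defining the Löwner function of Li, Schütt and Werner [12], and its optimality conditions are of John's type [6]. Adding violated points to such a problem is a familiar idea from ellipsoidal rounding [8]. The new ingredients are a penalized tilt of the axis of the Löwner cone, which produces the exact constant, and a stopping test that needs only polynomially many linear inequalities.

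We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm (the operator norm for matrices), and $e^1,\dots,e^n$ for the standard basis. The set $\partial_\alpha f(x)$ consists of all $d$ with $f(y)\ge f(x)+\langle d,y-x\rangle-\alpha$ for every $y$. Throughout,

$$N:=n+1,\qquad c:=\frac{N}{2n}.$$

## 2 The Method

Fix a cube $X=x^0+[-R,R]^n$, and let

$$f_X:=\min_X f,\qquad M:=\sup\{\|g\|\mid g\in\partial_\varepsilon f(z),\ z\in X\}<\infty.$$

The method does not use $M$. Multiplying $f$ and the oracle answers by $N/\varepsilon$, we assume until the end of the proof of Theorem 4 that $\varepsilon=N$. The target accuracy then becomes $n+\theta$.

Cutting planes enter through a classical subroutine $\mathrm{CP}(b,\tau)$, where $b\in\mathbb R^n$ and $\tau>0$. It returns a queried point $z\in X$ and its reported value $t$ such that

$$t-\langle b,z\rangle\le\min_{y\in X}\{f(y)-\langle b,y\rangle\}+\tau.\tag{5}$$

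For definiteness we use the method of centers of gravity [11, 14]. Starting from $Y_0=X$, call the oracle at the centroid $z_j$ of $Y_j$, obtain $(t_j,g_j)$, and set

$$Y_{j+1}=\{y\in Y_j\mid\langle g_j-b,y-z_j\rangle\le0\}.$$

Let $\varphi\le f$ be the maximum of the affine minorants obtained so far. Stop when

$$\min_j\{t_j-\langle b,z_j\rangle\}\le\min_{y\in X}\{\varphi(y)-\langle b,y\rangle\}+\tau,$$

and return the best pair. It satisfies (5). Any other finite procedure that delivers (5) could be used, and only the count of calls would change.

By (2) and (5), $\mathrm{CP}(0,\tau)$ already gives accuracy $\varepsilon+\tau$. To do better, we must locate the middle of the set of nearly optimal points. For this we keep a bundle $B$ of pairs $(z_i,t_i)$ and enclose it in a cone by solving

$$\begin{aligned}\text{maximize}\quad&\log\det L+nh-\frac N4\|v\|^2\\ \text{subject to}\quad&\|Lz_i-w-t_iv\|\le t_i-h,\qquad(z_i,t_i)\in B.\end{aligned}\tag{6}$$

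The variables are a symmetric positive definite matrix $L$, vectors $w,v\in\mathbb R^n$ and a number $h$. This is a convex program, and $v$ is the tilt of the axis of the cone.

For a solution of (6), write $r_i:=t_i-h\ge0$. Lemma 1 below provides a set $I$ of at most $N^2$ bundle indices, weights $\omega_i>0$ and vectors $\xi_i$ such that

$$\|\xi_i\|\le1,\qquad Lz_i-w-t_iv=r_i\xi_i,\qquad r_i\|\xi_i\|=r_i\qquad(i\in I),\tag{7}$$

and, with all sums taken over $I$,

$$\sum\omega_i=1,\quad\sum\omega_i\xi_i=0,\quad\sum\omega_ir_i\xi_i=cv,\quad\sum\omega_ir_i\xi_i\xi_i^\top=\frac1n\mathrm{Id}-c\,vv^\top.\tag{8}$$

We cannot afford to check that the cone contains the whole graph of $f$ over $X$. It turns out to be enough to check this approximately in the planes spanned by $v$ and one $\xi_i$.

Let $\delta\in(0,1]$. For $i\in I$, choose a two-dimensional subspace $E_i$ containing $\xi_i$ and $v$. Let $\mathcal A_i$ consist of $\lceil\pi/\sqrt\delta\rceil$ equally spaced unit vectors in $E_i$. (If $n=1$, take $E_i=\mathbb R$ and $\mathcal A_i=\{\pm1\}$.) Let $P_i$ be the orthogonal projection onto $E_i$. Since $\cos\sqrt\delta\ge1-\delta/2\ge1/(1+\delta)$, we have

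$$\|P_i\eta\|\le(1+\delta)\max_{a\in\mathcal A_i}\langle a,\eta\rangle\qquad\forall\,\eta\in\mathbb R^n.\tag{9}$$

With each unit vector $a$ we associate the affine function

$$q_a(z,t):=(1+\delta)(t-h)-\langle a,Lz-w-tv\rangle.$$

**Algorithm 2.1** *Choose $\theta\in(0,1]$ and set $\delta:=\theta/52$. Let $B_0$ consist of the pair returned by $\mathrm{CP}(0,1)$ and the pairs obtained by calling the oracle at $x^0,x^0+Re^1,\dots,x^0+Re^n$. Set $k:=0$.*

1. `Fit the cone.` *Solve (6) with $B=B_k$, and find $I$, $\omega_i$, $\xi_i$ satisfying (7) and (8), with $|I|\le N^2$.*

2. `Probe the cone.` *For every $a\in\mathcal A:=\bigcup_{i\in I}\mathcal A_i$, let $(z_a,t_a)$ be the output of $\mathrm{CP}(b_a,\delta/3)$, where*
$$b_a:=\frac{La}{1+\delta+\langle a,v\rangle}.$$

3. `Stopping test.` *If $q_a(z_a,t_a)\ge-\delta$ for all $a\in\mathcal A$, stop and return*
$$x:=\sum_{i\in I}\omega_i\big(1-\langle v,\xi_i\rangle\big)z_i.\tag{10}$$

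4. `Update the bundle.` *Otherwise, pick $a\in\mathcal A$ with $q_a(z_a,t_a)<-\delta$ and set*
$$B_{k+1}:=B_0\cup\{(z_i,t_i)\mid i\in I\}\cup\{(z_a,t_a)\}.$$

5. *Increase $k$ by one and return to Step 1.*

The bundle never has more than $N^2+N+2$ elements. The output (10) is a convex combination of bundle points, and the oracle need not be called there.

## 3 Convergence Properties

We first establish the dual description of the master problem.

**Lemma 1** *Problem (6) with $B=B_k$ has a solution, and for every solution there exist $I$, $\omega_i$, $\xi_i$ as required in Step 1. Moreover,*

$$\bar r:=\sum\omega_ir_i=1-c\|v\|^2,\qquad c^2\|v\|^2\le\frac1n,\qquad\|v\|^2\le\frac12.\tag{11}$$

**Proof.** Let $t_+$ and $t_-$ be the largest and smallest values in the bundle. Every feasible point has $h\le t_-$. The constraints at $x^0$ and $x^0+Re^j$ give

$$R\|Le^j\|\le2(t_+-h)+\|v\|(t_+-t_-).\tag{12}$$

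By Hadamard's inequality, $\log\det L$ grows at most logarithmically in $|h|+\|v\|$. Hence $h$ and $v$ are bounded on every feasible superlevel set of the objective. Then $L$ and $w$ are bounded there too, and $\det L$ is bounded away from zero. So a solution exists.

Slater's condition holds, as one sees by decreasing $h$. Denote the Lagrange multipliers by $n\omega_i\ge0$, and the corresponding subgradients of the norm at $Lz_i-w-t_iv$ by $\xi_i$. Complementarity gives (7) whenever $\omega_i>0$. Stationarity in $h$, $w$ and $v$ gives

$$\sum\omega_i=1,\qquad\sum\omega_i\xi_i=0,\qquad\sum\omega_it_i\xi_i=cv.$$

These are the first three relations in (8).

Stationarity in $L$ reads $Z+Z^\top=2L^{-1}$, where $Z:=n\sum\omega_i\xi_iz_i^\top$. By (7), the matrix

$$C:=ZL=n\Big(\sum\omega_ir_i\xi_i\xi_i^\top+c\,vv^\top\Big)$$

is symmetric. Therefore $(C-\mathrm{Id})L^{-1}+L^{-1}(C-\mathrm{Id})=0$. As $L^{-1}$ is positive definite, $C=\mathrm{Id}$, which is the last relation in (8).

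System (8) consists of $1+2n+n(n+1)/2\le N^2$ linear equations in $\omega$. By Carathéodory's theorem, it has a nonnegative solution with at most $N^2$ positive entries, supported among the original ones.

Taking traces in (8) gives the formula for $\bar r$. If $v\ne0$, the Cauchy–Schwarz inequality gives

$$c^2\|v\|^2=\Big(\sum\omega_ir_i\Big\langle\xi_i,\frac v{\|v\|}\Big\rangle\Big)^2\le\bar r\Big(\frac1n-c\|v\|^2\Big)\le\frac1n-c\|v\|^2.$$

Since $nc(1+c)=(n+1)(3n+1)/(4n)\ge2$, both bounds in (11) follow. ■

By (11), $1+\delta+\langle a,v\rangle\in[1/4,3]$, so Step 2 is well defined. Up to a constant, $q_a(z,t)$ is this factor times $t-\langle b_a,z\rangle$. Hence (5) yields

$$q_a(z_a,t_a)\le q_a(y,f(y))+\delta\qquad\forall\,y\in X.\tag{13}$$

We shall work in the coordinates $u(y):=Ly-w-hv$. By (7), $u_i:=u(z_i)=r_i(\xi_i+v)$ for $i\in I$. By (8),

$$\sum\omega_iu_i=(c+\bar r)v,\qquad\sum\omega_i\xi_iu_i^\top=\frac1n\mathrm{Id}.\tag{14}$$

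The next statement justifies the stopping test. Its proof shows why the penalty in (6) has the coefficient $N/4$: everything rests on the identity $2c=1+1/n$.

**Proposition 2** *If Algorithm 2.1 stops, then $x\in X$ and $f(x)-f_X\le n+\theta$.*

**Proof.** By (8) and (11), the coefficients in (10) are positive and sum to one. So $x\in X$, and (14) gives

$$u(x)=\kappa v,\qquad\kappa:=c+\bar r-\frac1n=1+\bar r-c.$$

Let $y$ minimize $f$ over $X$, and put

$$D:=f(x)-f(y),\qquad s:=f(y)-h,\qquad\eta:=Ly-w-f(y)v=u(y)-sv.$$

Suppose, for a contradiction, that $D>n+52\delta$. Choose $p$ with $Lp\in\partial f(x)$, so that

$$f(z)\ge f(x)+\langle p,u(z)-u(x)\rangle\qquad\forall\,z.\tag{15}$$

We first use the upper bounds $f(z_i)\le t_i+N$. Together with (15), they show that

$$\psi_i:=r_i+N-s-D-\langle p,u_i-u(x)\rangle\ge0\qquad(i\in I).$$

From (8) and (14),

$$S:=\sum\omega_i\psi_i=\bar r+N-s-D-\frac{\langle p,v\rangle}n,\qquad\sum\omega_i\psi_i\xi_i=cv-\frac pn.\tag{16}$$

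Choose $\beta_i\ge0$ with $\sum\beta_i=1$ and $\omega_i\psi_i=S\beta_i$. (Any probability vector will do if $S=0$.) Define

$$\chi_i:=S\xi_i-cv\in E_i,\qquad T:=\Big(\sum\beta_i\|\chi_i\|^2\Big)^{1/2}.$$

By (16), $-p/n=\sum\beta_i\chi_i$. Hence we can write $\langle p,v\rangle/n=T\zeta$ with $|\zeta|\le\|v\|$. Then

$$S^2\ge\sum\beta_i\|\chi_i+cv\|^2=T^2-2cT\zeta+c^2\|v\|^2\ge(T-c\zeta)^2.$$

So $S\ge T-c\zeta$, and the first relation in (16) gives

$$s\le1+\bar r+c\zeta-T(1+\zeta)-(D-n).\tag{17}$$

In particular, $s\le3$ by (11).

We next use the lower bounds. The stopping test and (13) give $\langle a,\eta\rangle\le(1+\delta)s+2\delta$ for all $a\in\mathcal A$. By (9) and $s\le3$,

$$\|P_i\eta\|\le(1+\delta)^2s+2\delta(1+\delta)\le s+13\delta\qquad(i\in I).$$

Now apply (15) at $z=y$. Since $\chi_i\in E_i$ and $\sum\beta_i\|\chi_i\|\le T$,

$$\frac Dn\le\frac1n\langle p,(\kappa-s)v-\eta\rangle=(\kappa-s)T\zeta+\sum\beta_i\langle\chi_i,\eta\rangle\le T\big(\kappa\zeta+(1-\zeta)s+13\delta\big).$$

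We have $1-\zeta\ge1/4$, and therefore $(1-\zeta)(D-n)\ge13\delta$. Substituting (17) and the value of $\kappa$, we obtain

$$\begin{aligned}\frac Dn&\le T\big(\kappa\zeta+(1-\zeta)(1+\bar r+c\zeta)\big)-T^2(1-\zeta^2)\\&=T(1+\bar r-c\zeta^2)-T^2(1-\zeta^2).\end{aligned}$$

By (11), $\bar r\le1-c\zeta^2$ and $c^2\zeta^2\le1/n$. The latter implies

$$(1-c\zeta^2)^2\le1-\Big(2c-\frac1n\Big)\zeta^2=1-\zeta^2.$$

Consequently,

$$\frac Dn\le2T\sqrt{1-\zeta^2}-T^2(1-\zeta^2)\le1,$$

which contradicts $D>n$. ■

We now show that every failed test brings a definite amount of progress. Let $\Phi_k$ denote the optimal value of (6) with $B=B_k$.

**Lemma 3** *If Algorithm 2.1 does not stop at iteration $k$, then $\Phi_k-\Phi_{k+1}>\delta^4/40000$.*

**Proof.** Let $(L,w,v,h)$ and $(L',w',v',h')$ be the solutions for $B_k$ and $B_{k+1}$. By the polar decomposition, there is an orthogonal matrix $O$ such that $W:=OL'L^{-1}$ is symmetric positive definite. Set

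$$\tilde v:=Ov',\qquad\tau:=h-h',\qquad\lambda:=Ow'+h\tilde v-W(w+hv).$$

For $(z,t)\in B_{k+1}$, put $s:=t-h$. The constraint of the new problem at this pair reads

$$\|Wu(z)-s\tilde v-\lambda\|\le s+\tau.\tag{18}$$

The decrease of the optimal value is

$$\Gamma:=\Phi_k-\Phi_{k+1}=-\log\det W+n\tau+\frac N4\big(\|\tilde v\|^2-\|v\|^2\big).\tag{19}$$

For $i\in I$, (18) gives $\langle\xi_i,Wu_i-r_i\tilde v-\lambda\rangle\le r_i+\tau$. Multiply by $n\omega_i$ and sum. By (8), (11) and (14),

$$n\tau\ge\operatorname{tr}W-n-\frac N2\langle v,\tilde v-v\rangle.$$

Therefore

$$\Gamma\ge(\operatorname{tr}W-n-\log\det W)+\frac N4\|\tilde v-v\|^2.\tag{20}$$

Let $\rho:=\delta^2/100$, and suppose that $\Gamma\le\rho^2/4$. The function $x-\log(1+x)$ is increasing for $x\ge0$, and is at least $x^2/4$ on $(-1,1]$. So (20) gives $\|W-\mathrm{Id}\|\le\rho$ and $\|\tilde v-v\|\le\rho$. Then (19) yields

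$$\tau\le\rho^2/4+\rho+c\|v\|\rho\le3\rho.$$

Write $\eta:=Lz-w-tv$, so that $u(z)=\eta+sv$. From (18), every pair in $B_{k+1}$ satisfies

$$\|\eta-\lambda\|\le s+3\rho+\rho\|\eta\|+2\rho|s|.\tag{21}$$

To bound $\lambda$, apply (21) to $i\in I$. It gives $\|r_i\xi_i-\lambda\|\le r_i+3\rho(1+r_i)$. Squaring, we find

$$\|\lambda\|^2-9\rho^2\le r_im_i,\qquad m_i:=2\langle\xi_i,\lambda\rangle+24\rho(1+r_i).$$

If the left side is positive, then all $m_i$ are positive, and

$$\|\lambda\|^2-9\rho^2\le\Big(\sum\omega_i\sqrt{r_im_i}\Big)^2\le\bar r\sum\omega_im_i\le48\rho.$$

In either case, $\|\lambda\|\le8\sqrt\rho$.

Finally, consider the pair added in Step 4. It satisfies $\|\eta\|>(1+\delta)s+\delta$. By (18), $s\ge-3\rho$, and so $|s|\le s+6\rho$. Hence (21) gives

$$(1-\rho)\|\eta\|\le(1+2\rho)s+12\rho^2+3\rho+8\sqrt\rho.$$

Combining the two bounds on $\|\eta\|$,

$$(\delta-3\rho-\rho\delta)s+(1-\rho)\delta<12\rho^2+3\rho+8\sqrt\rho.$$

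The coefficient of $s$ lies in $[0,1]$, and $s\ge-3\rho$. It follows that $\delta<8\rho+8\sqrt\rho\le0.88\,\delta$, which is absurd. ■

We can now state the main result, in the original units.

**Theorem 4** *Let $f:\mathbb R^n\to\mathbb R$ be convex and given by an $\varepsilon$-oracle with known $\varepsilon>0$. Let $X=x^0+[-R,R]^n$ and $\theta\in(0,1]$. Then Algorithm 2.1 stops with a point $x\in X$ such that*

$$f(x)-\min_Xf\le\frac{n+\theta}{n+1}\,\varepsilon.$$

*The number of oracle calls is*

$$O\big(n^4(n+\Lambda)\Lambda\,\theta^{-9/2}\big),\qquad\Lambda:=\log\frac{(n+1)(2+MR/\varepsilon)}\theta,$$

*with an absolute implied constant.*

**Proof.** The accuracy is given by Proposition 2. It remains to count the calls. We use the normalization $\varepsilon=N$, which does not change $M/\varepsilon$.

Let $\Omega:=2\sqrt n\,MR+N+1$. All values reported on $X$ lie in $[f_X-N,\ f_X+2\sqrt n\,MR]$. At a solution of (6) we have $\bar r\le1$, so some bundle value is at most $h+1$. Hence $t_+-h\le\Omega$, and (12) gives

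$$\|Le^j\|\le3\Omega/R.$$

The pair returned by $\mathrm{CP}(0,1)$ forces $h\le f_X+1$. Therefore

$$\Phi_0\le n\log(3\Omega/R)+n(f_X+1).$$

On the other hand, the point $L=\mathrm{Id}/(\sqrt n\,R)$, $w=Lx^0$, $v=0$, $h=f_X-N-1$ is feasible for every bundle. So

$$\Phi_0-\Phi_k\le n\big(\log(3\sqrt n\,\Omega)+n+3\big)\qquad\forall\,k.$$

By Lemma 3, there are $O(n(n+\Lambda)\theta^{-4})$ iterations. Each of them runs CP at most $N^2\lceil\pi/\sqrt\delta\rceil$ times, with $\|b_a\|\le4\|L\|\le12\sqrt n\,\Omega/R$.

The cost of CP is bounded by the standard volume argument. If $g_j=b$, the subroutine stops at once. Otherwise we use Grünbaum's inequality [3]: a halfspace whose boundary passes through the centroid of a convex body contains at least the fraction $1/e$ of its volume. Thus $\operatorname{vol}Y_{j+1}\le(1-1/e)\operatorname{vol}Y_j$. Let

$$\mu:=\min\Big\{1,\ \frac{\tau}{2\sqrt n\,R\,(M+\|b\|)}\Big\}.$$

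After $O(1+n\log(1/\mu))$ calls, the remaining volume is below $\mu^n\operatorname{vol}X$. Let $y^*$ minimize the current $\varphi-\langle b,\cdot\rangle$ over $X$. Some point $y\in y^*+\mu(X-y^*)$ has then been discarded, say at step $j$. Since $\varphi$ is $M$-Lipschitz,

$$t_j-\langle b,z_j\rangle\le\varphi(y)-\langle b,y\rangle\le\varphi(y^*)-\langle b,y^*\rangle+\tau,$$

and the subroutine stops. Each run therefore takes $O(n\Lambda)$ calls, and the bound follows. ■

We return to the unconstrained problem and to variable errors, which is the setting of [17, Theorem 3].

**Theorem 5** *Let $\gamma,\Delta>0$. Suppose that the $j$-th oracle answer satisfies (2) with a known error bound $\tilde\varepsilon_j$, and that (4) holds.*

*(a) If $\inf f$ is finite, then finitely many runs of Algorithm 2.1 produce a point $x$ for which (3) holds with some $d$ and $\alpha$.*

*(b) If the solution set of (1) is nonempty and bounded, then finitely many oracle calls produce a point $x$ with $f(x)-\min f\le\Delta$.*

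*In both cases the procedure recognizes when to stop.*

**Proof.** Assume first that all errors are at most a given $\varepsilon<(1+1/n)\Delta$. Choose $\theta$ so that $\Delta':=(n+\theta)\varepsilon/N<\Delta$.

(a) Choose $\rho>0$ with $\Delta'+2\rho^2/\gamma\le\Delta$. Adding an exact linearization of $\rho\|\cdot-x^0\|$ to each answer gives an $\varepsilon$-oracle for $f+\rho\|\cdot-x^0\|$. Apply Algorithm 2.1 to this function with $R=1,2,4,\dots$, until $X$ contains the ball of radius $\Delta'/\rho$ about the output $x$. This eventually happens, because Theorem 4 gives

$$\rho\|x-x^0\|\le f(x^0)-\inf f+\Delta'$$

for every $R$.

For $y$ in that ball, Theorem 4 and the triangle inequality give $f(x)-f(y)\le\Delta'+\rho\|y-x\|$. On its boundary this reads $f(x)-f(y)\le2\rho\|y-x\|$, and by convexity the latter inequality persists outside the ball. Hence

$$f(x)-f(y)\le\Delta'+2\rho\|y-x\|\qquad\forall\,y.$$

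Let $y$ minimize $f+\frac\gamma2\|\cdot-x\|^2$. Put $d:=\gamma(x-y)\in\partial f(y)$ and $\alpha:=f(x)-f(y)-\langle d,x-y\rangle\ge0$. Then $d\in\partial_\alpha f(x)$, and

$$\frac{\|d\|^2}{2\gamma}+\alpha=f(x)-f(y)-\frac\gamma2\|y-x\|^2\le\Delta'+\frac{2\rho^2}\gamma\le\Delta.$$

(b) Let $t^0$ be a value reported at $x^0$. For $R=1,2,4,\dots$, run $\mathrm{CP}(0,1)$ on each of the $2n$ facets of $X$, until all the returned values exceed $t^0+\varepsilon+1$. This eventually happens, because $f$ is coercive. By (5), we then have $f>f(x^0)$ on the boundary of $X$. So $X$ contains the solution set, and Theorem 4 applies.

For variable errors, take a positive sequence $\varepsilon^{(m)}$ increasing strictly to $(1+1/n)\Delta$. Run the above procedure with $\varepsilon=\varepsilon^{(m)}$, starting from $m=1$. Whenever an answer has $\tilde\varepsilon_j>\varepsilon^{(m)}$, abandon the run and restart with $m+1$. Every run is finite, and infinitely many restarts would contradict (4). ■

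In part (a), the vector $d$ exists but is not computed. When $\Delta<\varepsilon$, this is unavoidable for a deterministic method. Indeed, for $f\equiv0$ and the answers $(t,g)=(0,0)$, the method would have to return some $x$ together with $d=0$. Take $\Delta<\varepsilon'<\varepsilon$ and a small $\beta>0$. The same finitely many answers are valid for $\max\{0,\ \varepsilon'+\beta\langle e^1,\cdot-x\rangle\}$, and for this function (3) fails with $d=0$.

In Lagrangian decomposition, the dual function is a sum, and each subproblem often involves only a few of the relaxed constraints. The next result shows that these small dimensions govern the attainable accuracy. Its proof combines Theorem 4 with the usual averaging of iterates in dual subgradient methods (see, e.g., [13]).

**Theorem 6** *Let $f(x)=\sum_{\ell=1}^mf_\ell(A_\ell x)$, where each $f_\ell:\mathbb R^{n_\ell}\to\mathbb R$ is convex and has its own $\varepsilon_\ell$-oracle, with $\varepsilon_\ell>0$ known. Let $X$ and $U_\ell\supset A_\ell X$ be cubes. Let $K>0$ be a known Lipschitz constant of $F(u):=\sum_\ell f_\ell(u_\ell)$ on $U:=\prod_\ell U_\ell$, and let $Q:=\operatorname{diam}U$. Then, for any $\nu>0$, $J:=\lceil(2KQ/\nu)^2\rceil$ runs of Algorithm 2.1 per term produce $\bar x\in X$ with*

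$$f(\bar x)-\min_Xf\le\sum_{\ell=1}^m\frac{n_\ell}{n_\ell+1}\,\varepsilon_\ell+\nu.$$

**Proof.** Let $Ax:=(A_1x,\dots,A_mx)$, and set

$$\theta:=\min\Big\{1,\frac{\nu}{\sum_\ell\varepsilon_\ell}\Big\},\qquad\beta:=\frac K{Q\sqrt J},\qquad E:=\sum_\ell\frac{n_\ell\varepsilon_\ell}{n_\ell+1}+\frac\nu2.$$

Start from $d^1=0$. For $j=1,\dots,J$, let $u^j_\ell$ be the output of Algorithm 2.1 for $f_\ell-\langle d^j_\ell,\cdot\rangle$ on $U_\ell$. Let $x^j$ minimize $\langle d^j,Ax\rangle$ over $X$, and set

$$\pi^j:=Ax^j-u^j,\qquad d^{j+1}:=d^j+\beta\pi^j.$$

For every $y\in X$, Theorem 4 gives

$$F(u^j)-\langle d^j,u^j\rangle\le f(y)-\langle d^j,Ay\rangle+E.$$

By the choice of $x^j$, it follows that $F(u^j)+\langle d^j,\pi^j\rangle\le f(y)+E$.

Denote averages over $j$ by bars. Since $\|\pi^j\|\le Q$,

$$\frac1J\sum_j\langle d^j,\pi^j\rangle=\frac\beta{2J}\Big(\|J\bar\pi\|^2-\sum_j\|\pi^j\|^2\Big)\ge\frac{\beta J}2\|\bar\pi\|^2-\frac{\beta Q^2}2.$$

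By convexity and the Lipschitz property,

$$\begin{aligned}f(\bar x)\le F(\bar u)+K\|\bar\pi\|&\le f(y)+E+\frac{\beta Q^2}2+K\|\bar\pi\|-\frac{\beta J}2\|\bar\pi\|^2\\&\le f(y)+E+\frac{KQ}{\sqrt J}.\end{aligned}$$

The last term is at most $\nu/2$. ■

It remains to show that the constants are exact, and that knowledge of $\varepsilon$ is needed to attain them.

**Proposition 7**

*(a) Let $\varepsilon,\gamma>0$ and $0<\Delta<n\varepsilon/(n+1)$. There are $n+1$ coercive polyhedral convex functions on $\mathbb R^n$ with a common $\varepsilon$-oracle such that, for every $x$, condition (3) has no solution $(d,\alpha)$ for at least one of them. In particular, no method can guarantee (3), or $f(x)-\min f\le\Delta$, with any number of calls.*

*(b) For all dimensions $n_\ell$ and errors $\varepsilon_\ell$, the sum in Theorem 6 cannot be replaced by a smaller number.*

*(c) Suppose that a deterministic method is not given $\varepsilon$, and that its iterates satisfy $\limsup_kf(x^k)-\min f\le C\varepsilon$ for every coercive convex $f$ on $\mathbb R^n$, every $\varepsilon>0$ and every $\varepsilon$-oracle. Then $C\ge1$.*

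**Proof.** (a) Let $a_0,\dots,a_n$ be the unit vertices of a regular simplex centered at the origin. Then $\langle a_i,a_j\rangle=-1/n$ for $i\ne j$, and $\max_i\langle a_i,x\rangle\ge\|x\|/n$ for all $x$. For $\mu>0$, define

$$\phi(x):=\mu\max_i\langle a_i,x\rangle,\qquad f_j(x):=\max\{\phi(x),\ \mu\langle a_j,x\rangle+\varepsilon\}.$$

Since $\phi\le f_j\le\phi+\varepsilon$, an exact oracle for $\phi$ is an $\varepsilon$-oracle for every $f_j$.

Put $\Delta^*:=n\varepsilon/N$ and $y_j:=-(\Delta^*/\mu)a_j$, so that $f_j(y_j)=\varepsilon/N$. Given $x$, choose $j$ maximizing $\langle a_j,x\rangle$. Then

$$f_j(x)-f_j(y_j)\ge G:=\Delta^*+\frac{\mu\|x\|}n,\qquad\|x-y_j\|\le\frac{nG}\mu.\tag{22}$$

Let $y:=x+(\Delta^*/G)(y_j-x)$. By convexity,

$$f_j(x)-f_j(y)-\frac\gamma2\|y-x\|^2\ge\Delta^*-\frac{\gamma n^2(\Delta^*)^2}{2\mu^2}.$$

The right side exceeds $\Delta$ once $\mu$ is large, independently of $x$. But (3) would bound the left side by $\alpha+\|d\|^2/(2\gamma)\le\Delta$.

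(b) Take $n=\sum_\ell n_\ell$, and let $A_\ell$ select the $\ell$-th block of coordinates. Use the family from (a) in each block, with a cube $X$ containing all the points $y_j$ in every block. All choices of functions share the same oracles. By (22), for any $x$ some choice has error at least $\sum_\ell n_\ell\varepsilon_\ell/(n_\ell+1)$.

(c) Fix $K>0$, and give the method an exact oracle for

$$\phi(x):=\max\{x_1,-Kx_1\}+\sum_{i\ge2}|x_i|.$$

This is an $\varepsilon$-oracle for $\phi$ for every $\varepsilon>0$, so $x^k\to0$. It is also an $\varepsilon$-oracle for

$$f(x):=\max\{x_1,\ \varepsilon-Kx_1\}+\sum_{i\ge2}|x_i|.$$

Here $f(0)-\min f=K\varepsilon/(K+1)$. Hence $C\ge K/(K+1)$ for all $K$. ■

We close by reading these results as a stability statement. Suppose that $\inf f$ is finite, and that the data carry a known error $\varepsilon$ which cannot be reduced. The analysis in [17] guarantees (3) for $\Delta>2(2-\sigma)\varepsilon/(1-\sigma)$, and noise attenuation [10] brings this down to $\Delta>\varepsilon$. By Theorem 5 and Proposition 7, the infimum of the tolerances that any method can guarantee is exactly

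$$\frac{n}{n+1}\,\varepsilon.$$

## References

[1] O. Devolder, F. Glineur, and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

[2] M. Gösgens and B.P.G. Van Parys. Subgradient methods for nonsmooth convex functions with adversarial errors. arXiv:2510.03072, 2025.

[3] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[4] B. Grünbaum. Measures of symmetry for convex sets. In *Convexity*, Proceedings of Symposia in Pure Mathematics, Vol. 7, pages 233–270. American Mathematical Society, 1963.

[5] M. Hintermüller. A proximal bundle method based on approximate subgradients. *Computational Optimization and Applications*, 20:245–266, 2001.

[6] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, New York, 1948.

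[7] P. Kerger, M. Molinaro, H. Jiang, and A. Basu. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. In *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235, 2024.

[8] L.G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21:307–320, 1996.

[9] K.C. Kiwiel. Approximations in proximal bundle methods and decomposition of convex programs. *Journal of Optimization Theory and Applications*, 84:529–548, 1995.

[10] K.C. Kiwiel. A proximal bundle method with approximate subgradient linearizations. *SIAM Journal on Optimization*, 16:1007–1023, 2006.

[11] A.Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6:286–290, 1965.

[12] B. Li, C. Schütt, and E.M. Werner. The Löwner function of a log-concave function. arXiv:1904.01211, 2019.

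[13] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization*, 19:1757–1780, 2009.

[14] D.J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12:395–398, 1965.

[15] W. de Oliveira, C. Sagastizábal, and C. Lemaréchal. Convex proximal bundle methods in depth: a unified analysis for inexact oracles. *Mathematical Programming*, 148:241–277, 2014.

[16] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. In *Advances in Neural Information Processing Systems 29*, 2016.

[17] M.V. Solodov. On approximations with finite precision in bundle methods for nonsmooth optimization. *Journal of Optimization Theory and Applications*, 119:151–165, 2003.
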